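\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\f}{\bm{f}}
\newcommand{\cl}{\mathfrak{c}_\lambda}
\DeclareMathOperator{\jac}{Jac}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Lower bounds on the number of critical orbits\\ of invariant algebraic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\phi,f_1,\dots,f_s$ be symmetric polynomials of degree at most $d$ in $n>s\ge1$ variables. Faug\`ere, Labahn, Safey El Din, Schost and Vu compute the complex critical points of $\phi$ on $V(f_1,\dots,f_s)$ one orbit type $\lambda$ at a time. The cost is governed by a bound $\cl$ on the number of orbits of that type.

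We prove that these bounds are asymptotically attained. Consider the ratio of the generic number of orbits to $\cl$. Its minimum over all $n$, all $s$ and all types of length between $s$ and $d$ is $1-(1-\gamma+o(1))/\log d$ as $d\to\infty$, where $\gamma$ is Euler's constant. We also determine the largest number of orbits in a finite critical set up to a factor $1+O(1/\log d)$, uniformly in $n$ and $s$. For types of length $d$ we give an exact formula. The proof reduces the count to volumes of knapsack polytopes, which we estimate by solving a random bin packing problem.
\end{abstract}

\section{Introduction}

This paper is concerned with how much can be gained from symmetry when one computes critical points. Let $d\ge2$ and $1\le s<n$. Let $\phi$ and $\f=(f_1,\dots,f_s)$ be $\Sc_n$-invariant polynomials of degree at most $d$ in $\C[x_1,\dots,x_n]$, and set
\[
W=W(\phi,\f)=\{x\in\C^n \mid \f(x)=0,\ \operatorname{rank}\jac(\f,\phi)(x)\le s\}.
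\]
The set $W$ is a union of $\Sc_n$-orbits. The \emph{type} of an orbit is the partition $\lambda=(m_1,\dots,m_\ell)$ of $n$ that lists the multiplicities of the distinct coordinates of its points. We call $\ell$ the \emph{length} of $\lambda$, and write $w_\lambda$ for the number of permutations of $\{1,\dots,\ell\}$ that fix the vector $(m_1,\dots,m_\ell)$.

When $W$ is finite, the algorithm of Faug\`ere, Labahn, Safey El Din, Schost and Vu~\cite{FLSSV} returns a \emph{symmetric representation} of $W$. For each type, this contains a univariate parametrization whose degree is the number of orbits of that type. For $s\le\ell\le d$, they bound this degree by
\begin{equation}\label{eq:c}
\cl=\frac{d^s\,\eta_{\ell-s}(d-1,\dots,d-\ell)}{w_\lambda},
\end{equation}
where $\eta_k$ is the $k$th elementary symmetric function. These numbers control the cost of the symbolic homotopy~\cite{LSSV} on which the algorithm rests. They reappear in the real root decision algorithm of~\cite{LRSSV}. See~\cite{Vu} for the hyperoctahedral group and~\cite{RV} for a survey.

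Without symmetry, the corresponding bound of Nie and Ranestad~\cite{NR} is attained by generic polynomials. This cannot hold for $\cl$, which need not be an integer. For instance, with $n=d=4$, $s=2$ and $\lambda=(1^4)$, we have $\cl=22/3$, and there are generically $7$ orbits. With $n=d=5$, $s=4$ and $\lambda=(1^5)$, the bound exceeds $52$ and there are $44$ orbits. The reason is that symmetric forms of degree $d$ can have many common zeros. For example, they all vanish where the power sums $p_1,\dots,p_{\lfloor d/2\rfloor}$ and $p_d$ do. Solutions can therefore be lost at infinity even for generic input.

The authors of~\cite{FLSSV} found $\cl$ to be accurate in experiments with $n=d\le6$. We know of no earlier result that controls the loss for general parameters. Rounding each $d/i$ down to an integer, as one does to make a weighted B\'ezout bound exact, can cost a factor exponential in $s$. Lindberg, Monin and Rose~\cite{LMR} express the number of critical points of generic sparse polynomials as a toric intersection number, and as a mixed volume under an additional hypothesis. Their setting includes the type $(1^n)$ for $n\le d$, but it leaves open how that number compares with~\eqref{eq:c}.

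We show that the loss is always small, and we find its worst case. For $s\le\ell\le d$, let $N_\lambda\le\cl$ be the number of orbits of type $\lambda$ in $W$ for generic symmetric $\phi,\f$ of degree at most $d$. Set
\[
\rho(d)=\min\Big\{\frac{N_\lambda}{\cl}\ \Big|\ 1\le s<n,\ \ \lambda\vdash n\text{ of length }\ell,\ \ s\le\ell\le d\Big\}.
\]
Logarithms are natural, and $\gamma=0.577\ldots$ is Euler's constant.

\begin{theorem}\label{thm:one}
As $d\to\infty$,
\[
\rho(d)=1-\frac{1-\gamma+o(1)}{\log d}.
\]
Moreover, $\rho(d)$ is bounded below by a positive absolute constant for all $d\ge2$.
\end{theorem}

To obtain lower bounds on the output of~\cite{FLSSV}, we need inputs for which $W$ is finite. We will see that generic inputs do not qualify when $s\le d<n$. Call $\lambda\vdash n$ \emph{admissible} if $s\le\ell\le d-1$ or $\ell=d=n$. Let $B(n,d,s)$ be the sum of the $\cl$ over all admissible $\lambda$.

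\begin{theorem}\label{thm:two}
Let $d\ge2$ and $1\le s<n$. Whenever $W$ is finite, it has at most $B(n,d,s)$ orbits. Conversely, there exist symmetric $\phi,\f$ of degree at most $d$, with rational coefficients, such that
\begin{itemize}
\item[(i)] $W$ is finite and $\jac(\f)$ has rank $s$ on $V(\f)$;
\item[(ii)] for every admissible $\lambda$, there are at least $\rho(d)\,\cl$ orbits of type $\lambda$ in $W$, and they are all conjugate over $\Q$.
\end{itemize}
\end{theorem}

Thus a single input nearly attains the bounds for all admissible types at once, and its parametrizations for these types cannot be split further over $\Q$. In the two regimes singled out in~\cite{FLSSV}, we obtain the following.

\begin{corollary}\label{cor:regimes}
Let $M(n,d,s)$ be the largest number of orbits in a finite set $W$. For fixed $s\ge1$ and $n\to\infty$,
\[
M(n,n,s)\sim\frac{(n\log2)^s}{s!}\,\frac{4^{n-1}}{\sqrt{\pi n}}.
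\]
For fixed $d>s\ge1$ and $n\to\infty$, we have $M(n,d,s)=\Theta(n^{d-2})$.
\end{corollary}

Hence, for $d=n$, the runtime $2^{O(n)}$ of~\cite{FLSSV} is optimal up to the constant in the exponent, among algorithms that return a symmetric representation. (The output size $n^{O(1)}2^n$ quoted for this case in the arXiv version of~\cite{FLSSV} should read $n^{O(1)}4^n$.)

These results rest on explicit formulas. Write $[r]=\{1,\dots,r\}$. For $I\subset[d]$, define the \emph{knapsack polytope} and its normalized volume by
\[
P_d(I)=\conv\Big\{a\in\N^I\ \Big|\ \sum_{i\in I}ia_i\le d\Big\},\qquad V_d(I)=|I|!\,\vol P_d(I),
\]
with $V_d(\emptyset)=1$. The simplex $\Sigma_d(I)$ of nonnegative real solutions of the same inequality has normalized volume $\prod_{i\in I}d/i$.

\begin{theorem}\label{thm:three}
Let $\lambda=(m_1,\dots,m_\ell)$, with $1\le s\le\ell\le d$.
\begin{itemize}
\item[(i)] If $\ell<d$, then
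$\displaystyle N_\lambda\ge\frac{\ell!}{w_\lambda}\sum_{I\subset[\ell],\,|I|=s}\binom{d-1-\max I}{\ell-\max I}V_d(I)$.
\item[(ii)] If $\ell=d$, then
$\displaystyle N_\lambda=\frac{d!}{w_\lambda}\sum_{I\subset[d-1],\,|I|=s-1}V_d(I)$.
\item[(iii)] If $\ell+s\le d+1$, then $N_\lambda=\cl$, provided $(m_1,\dots,m_\ell)$ lies outside a hypersurface of $\C^\ell$ that depends only on $\ell$ and $d$.
\end{itemize}
\end{theorem}

Replacing $V_d(I)$ by $\prod_{i\in I}d/i$ in (i) or (ii) gives exactly $\cl$. In our first example, $7=\lfloor4/1\rfloor+\lfloor4/2\rfloor+\lfloor4/3\rfloor$, whereas $22/3=4/1+4/2+4/3$. The main task is then to show that $P_d(I)$ fills almost all of $\Sigma_d(I)$ on average, even when the dimension is close to $d$.

We use without further reference the theorems of Bertini and Sard and the bihomogeneous B\'ezout theorem. The word \emph{generic} refers to a nonempty Zariski open set of coefficients.

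Section~\ref{sec:types} reduces all types of a given length to one problem about weighted polynomials. Section~\ref{sec:weighted} relates that problem to knapsack polytopes. Section~\ref{sec:volumes} estimates their volumes and finishes the proofs of Theorems~\ref{thm:one} and~\ref{thm:two}. Section~\ref{sec:exp} compares our formula with the computations of~\cite{FLSSV}, and Section~\ref{sec:conc} lists open questions. The appendices contain the main packing argument and the proof of Theorem~\ref{thm:three}(iii).

\section{Partitions and power sum coordinates}\label{sec:types}

We first record how solutions of determinantal systems behave in families. We then show that partitions with equal parts are the worst case for the ratio $N_\lambda/\cl$.

\subsection{Families of determinantal systems}

Let $X$ be a nonempty Zariski open subset of $\C^\ell$, with $\ell\ge s\ge0$. A \emph{system} on $X$ is a pair $(g,H)$, where $g$ is a vector of $s$ polynomials and $H$ is an $(s+1)\times\ell$ polynomial matrix. A \emph{solution} is a point $y\in X$ such that
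\begin{equation}\label{eq:square}
g(y)=0,\qquad uH(y)=0
\end{equation}
for some \emph{multiplier} $u=(u_0:\dots:u_s)\in\PP^s$. The \emph{Lagrange system} of $F=(F_0,\dots,F_s)$ has $g=(F_1,\dots,F_s)$ and $H=\jac(F)$. A vector space of systems is \emph{full} if evaluation at each point of $X$ maps it onto $\C^s\times\C^{(s+1)\times\ell}$.

\begin{lemma}\label{lem:family}
Let $\E$ be a finite-dimensional vector space of systems on $X$.
\begin{itemize}
\item[(i)] If $y$ is an isolated solution of a member of $\E$, then all nearby members have an isolated solution near $y$.
\item[(ii)] If $\E$ is full, then the variety $\Gamma\subset X\times\PP^s\times\E$ defined by~\eqref{eq:square} is irreducible. A generic member has finitely many solutions, each with a unique multiplier. The pairs $(y,u)$ are simple zeros of~\eqref{eq:square} and avoid any proper closed subset of $X\times\PP^s$ fixed in advance. No member has more isolated solutions than a generic one.
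\end{itemize}
\end{lemma}

\begin{proof}
By the theorems of Eagon--Northcott~\cite{EN} and Krull, every component of the solution set in $X\times\E$ has codimension at most $(\ell-s)+s=\ell$. Its dimension is thus at least $\dim\E$. Near an isolated point of a fibre, the projection to $\E$ is therefore finite and open, which gives (i).

If $\E$ is full, then $\Gamma$ is a vector bundle over $X\times\PP^s$. It is smooth and irreducible, of dimension $\dim\E$. The generic fibre of $\Gamma\to\E$ is then finite and reduced, and it misses any given proper closed subset of $\Gamma$. The multipliers of a solution form a linear space, so there is only one. The last claim follows from (i).
\end{proof}

In fewer than $s$ variables, $s$ polynomials with generic constant terms have no common zero. Accordingly, all the generic counts below are zero when $\ell<s$.

\subsection{Reduction to weighted polynomials}

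Give the variable $y_k$ weight $k$, and let $A_{\ell,e}$ be the space of polynomials in $y_1,\dots,y_\ell$ of weighted degree at most $e$. With $p=(p_1,\dots,p_d)$ the power sums, we can write $\phi=F_0(p)$ and $f_i=F_i(p)$, where all $F_i$ are in $A_{d,d}$. For $G\in A_{d,d}$,
\begin{equation}\label{eq:Q}
\frac{\partial\, G(p)}{\partial x_i}=Q_G(x_i),\qquad\text{where}\quad Q_G(T)=\sum_{k=1}^d k\,\frac{\partial G}{\partial y_k}(p(x))\,T^{k-1}.
\end{equation}

Fix $\lambda=(m_1,\dots,m_\ell)$, and let $\mathcal O\subset\C^\ell$ be the set of points with pairwise distinct coordinates. If $x$ is obtained from $z\in\C^\ell$ by repeating $z_j$ exactly $m_j$ times, then
\[
p(x)=\pi(z),\qquad\text{where}\quad\pi_k(z)=m_1z_1^k+\dots+m_\ell z_\ell^k.
\]
The derivative of $G\circ\pi$ with respect to $z_j$ is $m_jQ_G(z_j)$. Hence $x$ is in $W$ if and only if $z$ solves the Lagrange system of $F\circ\pi$. Each orbit of type $\lambda$ corresponds to $w_\lambda$ points $z\in\mathcal O$.

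The Jacobian determinant of $\pi'=(\pi_1,\dots,\pi_\ell)$ is a nonzero multiple of the Vandermonde determinant. For $s\le\ell\le d$, the space $A_{d,d}$ contains $1,y_1,\dots,y_\ell$, so these Lagrange systems form a full space on $\mathcal O$. In particular, $N_\lambda$ is well defined.

Let $\nu_s(\ell)$ be the number of solutions in $\C^\ell$ of the Lagrange system of a generic $F\in A_{\ell,d}^{s+1}$.

\begin{proposition}\label{prop:reduce}
For $1\le s\le\ell\le d$, we have $\ell!\,\nu_s(\ell)/w_\lambda\le N_\lambda\le\cl$. The first inequality is an equality if $\ell=d$ or if all parts of $\lambda$ are equal.
\end{proposition}

\begin{proof}
The forms $\pi_1,\dots,\pi_\ell$ have no common zero other than the origin. To see this, group equal nonzero coordinates, note that each group has positive total multiplicity, and use a Vandermonde matrix. Thus $\pi'$ is finite of degree $\ell!$.

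For generic $F\in A_{\ell,d}^{s+1}$, the $\nu_s(\ell)$ solutions avoid $\pi'(\C^\ell\setminus\mathcal O)$. The Lagrange system of $F\circ\pi'$ then has exactly $\ell!\,\nu_s(\ell)$ solutions in $\mathcal O$, and Lemma~\ref{lem:family} gives the first inequality. In the two special cases, $A_{d,d}\circ\pi=A_{\ell,d}\circ\pi'$, so equality holds.

The second inequality is from~\cite{FLSSV}, and we recall why it holds. Put $L=\sum_iu_iF_i$. On $\mathcal O$, equations~\eqref{eq:square} are equivalent to
\begin{equation}\label{eq:divided}
F_i(\pi(z))=0\quad(1\le i\le s),\qquad Q_L[z_1,\dots,z_j]=0\quad(1\le j\le\ell),
\end{equation}
where the brackets denote divided differences with respect to $T$. The $j$th divided difference is linear in $u$ and has degree at most $d-j$ in $z$. The B\'ezout number of~\eqref{eq:divided} on $\PP^\ell\times\PP^s$ is therefore $w_\lambda\cl$.
\end{proof}

\section{Counting critical points of weighted polynomials}\label{sec:weighted}

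We would like to bound $\nu_s(\ell)$ from below by specializing to systems that factor. The entries of a Jacobian matrix cannot be specialized independently, so we first remove this restriction.

\subsection{Replacing the Jacobian matrix by a generic matrix}

For $s\le\ell\le D<d$, let $\E_s(\ell,D)$ be the space of systems $(g,H)$ on $\C^\ell$ in which $g$ has entries in $A_{\ell,d}$ and the $k$th column of $H$ has entries in $A_{\ell,D+1-k}$. This space is full. Let $Z_s(\ell,D)$ be the number of solutions of a generic member, and put $Z_s(\ell,D)=0$ for $\ell<s$.

The next statement is of the same kind as~\cite[Theorem~B]{LMR}. We prove it directly, with initial forms as in~\cite{Ber}, so that no admissibility condition on the supports has to be checked.

\begin{proposition}\label{prop:decouple}
For $0\le s\le\ell<d$ and $\ell\ge1$, we have $\nu_s(\ell)=Z_s(\ell,d-1)$.
\end{proposition}

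\begin{proof}
For $\omega\in\N^\ell\setminus\{0\}$, let $\delta>0$ be the largest value of $\omega\cdot a$ over the monomials $y^a$ of $A_{\ell,d}$. Let $F_i^\omega$ be the part of $F_i$ supported on the monomials that attain $\delta$. Let $X^\omega\subset\C^\ell$ be the set where these monomials do not all vanish. Only finitely many sets of monomials arise in this way. By Bertini's theorem, a generic $F$ thus has the following property for every $\omega$:
\begin{equation}\label{eq:bertini}
0\text{ is a regular value on }X^\omega\text{ of both }(F_1^\omega,\dots,F_s^\omega)\text{ and }(F_0^\omega,\dots,F_s^\omega).
\end{equation}
Fix a generic $F$. Its Lagrange system lies in $\E_s(\ell,d-1)$ and has $\nu_s(\ell)$ simple zeros $(y,u)$. By compactness and the implicit function theorem, it suffices to show that the solutions of nearby members of $\E_s(\ell,d-1)$ stay bounded.

Suppose they do not. Curve selection gives an analytic arc of systems $(g_\tau,H_\tau)$ tending to the Lagrange system as $\tau\to0$. These have multipliers $u(\tau)\to\bar u\ne0$ and solutions $y(\tau)$ with a pole at $\tau=0$. Let $\omega_k\ge0$ be the pole order of $y_k(\tau)$, and put $\bar y_k=\lim\tau^{\omega_k}y_k(\tau)$.

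We have $\bar y_k\ne0$ whenever $\omega_k>0$. Take a monomial that attains $\delta$ and delete its variables with $\omega_k=0$. The result still attains $\delta$ and is nonzero at $\bar y$. Thus $\bar y\in X^\omega$.

If $y^a$ occurs in the $k$th column of $H_\tau$, then $y_ky^a\in A_{\ell,d}$, so $\omega\cdot a\le\delta-\omega_k$. Multiply the equations $g_\tau=0$ by $\tau^\delta$, multiply the $k$th equation of $uH_\tau=0$ by $\tau^{\delta-\omega_k}$, and let $\tau\to0$. We get
\[
F_1^\omega(\bar y)=\dots=F_s^\omega(\bar y)=0,\qquad\sum_{i=0}^s\bar u_i\nabla F_i^\omega(\bar y)=0.
\]
Euler's relation now gives $\delta\,\bar u_0F_0^\omega(\bar y)=0$. Each of the cases $\bar u_0=0$ and $F_0^\omega(\bar y)=0$ contradicts~\eqref{eq:bertini}.
\end{proof}

\subsection{Degeneration to knapsack polytopes}

The numbers $Z_s$ satisfy a Pascal inequality, and they can be computed exactly when $\ell=D$.

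\begin{lemma}\label{lem:pascal}
For $1\le s\le\ell<D<d$, we have $Z_s(\ell,D)\ge Z_s(\ell,D-1)+Z_s(\ell-1,D-1)$.
\end{lemma}

\begin{proof}
Take $g$ and columns $2,\dots,\ell$ of $H$ generic. As first column take $y_\ell h$, where $h$ is a generic column with entries in $A_{\ell,D-\ell}$.

Where $y_\ell\ne0$, we may divide the first column by $y_\ell$ and move it to the last position. This gives a generic member of $\E_s(\ell,D-1)$, all of whose solutions have $y_\ell\ne0$. Where $y_\ell=0$, the first column vanishes and we are left with a generic member of $\E_s(\ell-1,D-1)$, or with no solution if $\ell=s$. Our system thus has exactly $Z_s(\ell,D-1)+Z_s(\ell-1,D-1)$ solutions. Now apply Lemma~\ref{lem:family}.
\end{proof}

\begin{lemma}\label{lem:base}
For $0\le s\le r<d$, we have $Z_s(r,r)=\sum_{I\subset[r],\,|I|=s}V_d(I)$.
\end{lemma}

\begin{proof}
We use Bernstein's theorem~\cite{Ber}: a generic square system with prescribed supports has as many zeros in the torus as the mixed volume of its Newton polytopes. Let $P_e$ be the Newton polytope of $A_{r,e}$, and let $\Delta$ be the standard simplex of dimension $s$.

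For a generic system, all coordinates of all zeros $(y,u)$ are nonzero, and we set $u_0=1$. Then $Z_s(r,r)$ is the mixed volume of $s$ copies of $P_d\times\{0\}$ and of $P_1\times\Delta,\dots,P_r\times\Delta$. Expanding by multilinearity gives
\[
Z_s(r,r)=\sum_{I\subset[r],\,|I|=s}\operatorname{MV}\big(P_d,\dots,P_d,(P_k)_{k\in[r]\setminus I}\big).
\]
The term indexed by $I$ counts the common zeros of generic $g_1,\dots,g_s\in A_{r,d}$ and $h_k\in A_{r,k}$, $k\notin I$. As the constant terms are generic, it makes no difference whether we count in the torus or in $\C^r$.

Each $h_k$ is a nonzero multiple of $y_k$ plus a polynomial in $y_1,\dots,y_{k-1}$. Taking the $h_k$ as new coordinates is thus a triangular automorphism, and it preserves $A_{r,d}$. We are left with $s$ generic polynomials of weighted degree at most $d$ in $(y_i)_{i\in I}$. These have $V_d(I)$ common zeros.
\end{proof}

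\begin{lemma}\label{lem:top}
For $1\le s\le d$, we have $\nu_s(d)=\nu_{s-1}(d-1)$.
\end{lemma}

\begin{proof}
An element of $A_{d,d}$ is a constant multiple of $y_d$ plus an element of $A_{d-1,d}$. Subtracting multiples of $F_s$ from the other $F_i$ does not change the solutions. It turns $F_0,\dots,F_{s-1}$ into generic elements of $A_{d-1,d}$. The equation $F_s=0$ then determines $y_d$, and the last column of the Jacobian matrix forces $u_s=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(i) and (ii)]
For $s\ge1$, the sum
\begin{equation}\label{eq:sum}
\sum_{I\subset[\ell],\,|I|=s}\binom{D-\max I}{\ell-\max I}V_d(I)
\end{equation}
vanishes for $\ell<s$, equals $Z_s(D,D)$ for $\ell=D$, and satisfies the recurrence of Lemma~\ref{lem:pascal} with equality. By induction on $D$, it is at most $Z_s(\ell,D)$. Propositions~\ref{prop:reduce} and~\ref{prop:decouple} now give (i). Together with Lemmas~\ref{lem:base} and~\ref{lem:top}, they also give (ii).
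\end{proof}

To compare these counts with $\cl$, put $C_s(\ell,D)=d^s\,[t^s]\binom{D+t}{\ell}$, where $[t^s]$ extracts a coefficient. Then $\cl=\ell!\,C_s(\ell,d-1)/w_\lambda$. The numbers $C_s$ vanish for $\ell<s$ and satisfy the recurrence of Lemma~\ref{lem:pascal} with equality. Moreover,
\begin{equation}\label{eq:C}
C_s(r,r)=\sum_{I\subset[r],\,|I|=s}\ \prod_{i\in I}\frac di,\qquad C_s(d,d-1)=C_{s-1}(d-1,d-1).
\end{equation}
In particular, for $\ell\le D$, we obtain $C_s(\ell,D)$ from~\eqref{eq:sum} by replacing $V_d(I)$ with $\prod_{i\in I}d/i$.

\section{Volumes of knapsack polytopes}\label{sec:volumes}

It remains to estimate, for $1\le s\le r<d$, the relative loss
\[
\varepsilon(d,r,s)=1-\frac{Z_s(r,r)}{C_s(r,r)}.
\]
Choose an $s$-subset $I$ of $[r]$ with probability proportional to $\prod_{i\in I}1/i$, and then choose $a$ uniformly in $\Sigma_d(I)$. By Lemma~\ref{lem:base} and~\eqref{eq:C},
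\begin{equation}\label{eq:prob}
\varepsilon(d,r,s)=\Pr\big(a\notin P_d(I)\big).
\end{equation}
All asymptotic estimates on $\varepsilon$ are for $d\to\infty$ and are uniform in $r$ and $s$.

\subsection{Fractional packings and the greedy rule}

We describe $P_d(I)$ by fractional bin packings, as in~\cite{GG}. A \emph{bin} has a positive real \emph{mass} and contains a multiset of items, whose integer sizes add up to at most $d$. It may be split into bins with the same contents and the same total mass. For a finite family of bins, the \emph{amount} of items of size $i$ and the total unused space are both counted with mass. An amount $a_i$ of items of size $i$ has \emph{volume} $ia_i$. Then $a\in bP_d(I)$ if and only if the amounts $(a_i)_{i\in I}$ can be packed in bins of total mass $b$.

The \emph{greedy rule} treats the sizes in decreasing order. While some amount of size $j$ remains and some bin has free space at least $j$, it adds an item of size $j$ to that bin. If the remaining amount is less than the mass of the bin, the bin is split first. If items of size $j$ are left over, we say that $j$ is \emph{blocked} and go on to the next size. At that moment, every bin has free space at most $j-1$.

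\begin{lemma}\label{lem:greedy}
Let $I=\{i_1<\dots<i_s\}$ and $a\in\Sigma_d(I)$, and put $U_k=1-\frac1d\sum_{j\ge k}i_ja_{i_j}$. If $dU_s\ge(d\bmod i_s)$ and $dU_k\ge i_k-1$ for all $k<s$, then $a\in P_d(I)$.
\end{lemma}

\begin{proof}
Apply the greedy rule to one empty bin of mass $1$. If $i_k$ is blocked, then the total unused space at that moment exceeds $dU_k$. This space is at most $i_k-1$, and it equals $d\bmod i_s$ when $k=s$. So no size is blocked.
\end{proof}

\subsection{Estimating the loss}

When there are few constraints, the greedy rule is enough.

\begin{proposition}\label{prop:few}
If $s\le\log^4d$, then $\varepsilon(d,r,s)\le(1-\gamma+o(1))/\log d$. Equality holds for $s=1$ and $r=d-1$.
\end{proposition}

\begin{proof}
Write $\{\cdot\}$ for the fractional part. Dirichlet's estimate for the divisor sum gives
\begin{equation}\label{eq:dirichlet}
\sum_{i<d}\{d/i\}=(1-\gamma)d+O(\sqrt d).
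\end{equation}
Since $V_d(\{i\})=\lfloor d/i\rfloor$, this proves the second claim.

For the first claim, we bound the probability that a condition of Lemma~\ref{lem:greedy} fails. The variables $U_1\le\dots\le U_s$ are independent of $I$. They are distributed as the order statistics of $s$ independent uniform variables on $[0,1]$. In particular, $\Pr(U_1<x)\le sx$.

All the conditions hold if $U_1\ge r/d$, so we may assume $sr>d/\log^2d$. Then
\[
\Lambda:=\sum_{i=s}^r\frac1i=\log d-O(\log\log d).
\]
The numbers $e_k=\eta_k(1,1/2,\dots,1/r)$ satisfy $ke_k\ge\Lambda e_{k-1}$ for $k\le s$. Hence, for each $m$-subset $K$ of $[r]$ with $m\le s$,
\begin{equation}\label{eq:inclusion}
\Pr(K\subset I)\le\frac{e_{s-m}}{e_s}\prod_{i\in K}\frac1i\le\frac{s(s-1)\cdots(s-m+1)}{\Lambda^m}\prod_{i\in K}\frac1i.
\end{equation}

Consider first the condition on $U_s$. We have $(d\bmod i)<d/2$ and $s2^{1-s}\le1$. By~\eqref{eq:inclusion} and~\eqref{eq:dirichlet}, the condition fails with probability at most
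\[
\sum_{i<d}\frac{s}{i\Lambda}\Big(\frac{d\bmod i}{d}\Big)^s\le\frac1{d\Lambda}\sum_{i<d}\{d/i\}=\frac{1-\gamma+o(1)}{\log d}.
\]

It remains to show that the other conditions contribute $o(1/\log d)$. Let $k<s$ and $m=s-k+1\ge2$. For $0<x<1$, the sum of $1/i$ over $xd+1<i\le r$ is at most $\log(1/x)$. Summing~\eqref{eq:inclusion} over the $m$-subsets of this range gives
\begin{equation}\label{eq:tail}
\Pr(i_k-1>xd)\le\binom sm\Big(\frac{\log(1/x)}{\Lambda}\Big)^m.
\end{equation}
The density of $U_k$ is $m\binom smx^{k-1}(1-x)^{m-1}$, and $1-x\le\log(1/x)$. For $k\ge s/2$, we get
\[
\Pr(dU_k<i_k-1)\le\frac m{\Lambda^m}\binom sm^2\int_0^1x^{k-1}\log^{2m-1}(1/x)\,dx
=\binom sm^2\frac{(2m)!}{2\Lambda^mk^{2m}}\le\Big(\frac{16}\Lambda\Big)^m.
\]
These terms add up to $O(\log^{-2}d)$.

For $k<s/2$, we have $m\ge3$ and $\binom sm\le2^s\le4^m$. Put $x_0=1/(s\log^2d)$. If the $k$th condition fails, then $U_1<x_0$ or $i_k-1>x_0d$. By~\eqref{eq:tail}, the probability that this happens for some $k<s/2$ is at most
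\[
\frac1{\log^2d}+\sum_{m\ge3}\Big(\frac{4\log(1/x_0)}\Lambda\Big)^m=O(\log^{-2}d).\qedhere
\]
\end{proof}

When $s$ is comparable to $d$, the space that we may leave unused is of order $1$, and the conditions of Lemma~\ref{lem:greedy} are too strong. We then use pairs of items to fill almost every bin exactly.

\begin{proposition}\label{prop:many}
If $s>\log^4d$, then $\varepsilon(d,r,s)=O\big((\log d)^6/d\big)$.
\end{proposition}

The proof is in Appendix~\ref{app:pack}. The case $r=s=d-1$ may be of independent interest. Since $P_d([d])$ is a pyramid of height $1$ over $P_d([d-1])$, it shows that the master knapsack polytope has asymptotically the same volume as its linear relaxation.

\subsection{Finishing the proof of Theorem~\ref{thm:one}}

By Proposition~\ref{prop:reduce}, whose equality case includes $\lambda=(2^\ell)$,
\begin{equation}\label{eq:rho}
\rho(d)=\min_{1\le s\le\ell\le d}\frac{\nu_s(\ell)}{C_s(\ell,d-1)}.
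\end{equation}
Let $\varepsilon(d)$ be the maximum of $\varepsilon(d,r,s)$ over $1\le s\le r<d$. The inequality
\[
Z_s(\ell,D)\ge(1-\varepsilon(d))\,C_s(\ell,D)
\]
is trivial for $\ell<s$ and holds by definition for $\ell=D$. By Lemma~\ref{lem:pascal} and induction on $D$, it holds for all $\ell\le D<d$.

Proposition~\ref{prop:decouple} now bounds the terms of~\eqref{eq:rho} with $\ell<d$. By Lemma~\ref{lem:top} and~\eqref{eq:C}, the term with $\ell=d$ is $1$ if $s=1$, and $1-\varepsilon(d,d-1,s-1)$ otherwise. Hence
\[
1-\varepsilon(d)\le\rho(d)\le1-\varepsilon(d,d-1,1).
\]
Propositions~\ref{prop:few} and~\ref{prop:many} give the asymptotic formula. All the $V_d(I)$ are positive, so $\rho(d)>0$ for each $d$. As $\rho(d)\to1$, its infimum is positive. \qed

\subsection{Finite critical sets}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We begin with a standard observation. Suppose that $x\in W$ has at least $d$ distinct coordinates. Let $u$ be a multiplier and $L=\sum_iu_iF_i$. By~\eqref{eq:Q}, the polynomial $Q_L$ has $d$ roots and degree less than $d$, so
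\begin{equation}\label{eq:flat}
\nabla L(p(x))=0.
\end{equation}
The whole fibre of $p$ through $x$ is then contained in $W$. If $n>d$, it follows that $x$ is not isolated in $W$. (With Theorem~\ref{thm:three}(ii), this shows that $W$ is generically infinite for $s\le d<n$.)

Now let $W$ be finite. Apply Lemma~\ref{lem:family}(i) on $\C^n$ to the space of all symmetric inputs. It shows that a nearby generic input has at least as many orbits of isolated critical points as $W$ has orbits. These orbits have length at least $s$ by genericity, and less than $d$ if $n>d$. Their types are thus admissible, and there are at most $\sum N_\lambda\le B(n,d,s)$ of them.

For the lower bound, consider the space of inputs
\[
\mathcal F=A_{d,d}^{s+1}\quad\text{if }n\le d,\qquad\mathcal F=A_{d,d}\times A_{d-1,d}^{s}\quad\text{if }n>d,
\]
and let $F$ be generic in $\mathcal F$. By Sard's theorem, $0$ is a regular value of both $\f$ and $(F_1,\dots,F_s)$. If $n>d$, only $F_0$ involves $y_d$. In that case~\eqref{eq:flat} would force $u_0=0$, contradicting regularity. No type of length less than $s$ occurs, so in both cases every point of $W$ has admissible type.

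Let $\lambda$ be admissible. Then $\mathcal F$ contains $A_{\ell,d}^{s+1}$, so it gives a full space of systems on $\mathcal O$. By Lemma~\ref{lem:family} and the proof of Proposition~\ref{prop:reduce}, the number of orbits of type $\lambda$ is finite and at least $\ell!\,\nu_s(\ell)/w_\lambda$. By~\eqref{eq:rho}, this is at least $\rho(d)\,\cl$.

Finally, the incidence varieties $\Gamma\to\mathcal F$ for the admissible types are finitely many irreducible, generically finite covers defined over $\Q$. By Hilbert's irreducibility theorem~\cite[Chapter~3]{Serre}, there is a Zariski dense set of rational points of $\mathcal F$ over which the fibre of each cover is a single Galois orbit. We choose a generic $F$ in this set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
By Theorem~\ref{thm:two}, $\rho(d)B\le M\le B$. The sum of $\ell!/w_\lambda$ over the partitions of $n$ of length $\ell$ counts compositions, so it equals $\binom{n-1}{\ell-1}$. Hence $B$ is the sum of $\binom{n-1}{\ell-1}C_s(\ell,d-1)$ over the admissible lengths.

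For fixed $d>s$ and large $n$, the term $\ell=d-1$ dominates and has order $n^{d-2}$. For $n\le d$, Vandermonde's identity gives
\[
B(n,d,s)=d^s\,[t^s]\binom{n+d-2+t}{n}=\binom{n+d-2}{n}\,\eta_s\Big(\frac d{d-1},\frac dd,\dots,\frac d{n+d-2}\Big).
\]
When $d=n$, the arguments of $\eta_s$ are bounded and their sum is asymptotic to $n\log2$. So $\eta_s\sim(n\log2)^s/s!$. We conclude by Stirling's formula and Theorem~\ref{thm:one}.
\end{proof}

\section{Comparison with experimental results}\label{sec:exp}

Section~5 of~\cite{FLSSV} reports the degrees obtained for random inputs over a finite field, with $n=d\in\{4,5,6\}$. Theorem~\ref{thm:three}(ii) applies to the nine entries with $\lambda=(1^n)$. Table~\ref{tab} lists the volumes $V_d(I)$, with the sets $I$ in lexicographic order. In each case their sum is the reported degree.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c||c|l|c|}
\hline
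$n=d$ & $s$ & $\cl$ & $\sum_IV_d(I)$ & Degree in~\cite{FLSSV}\\
\hline
4&2&$22/3$&$4+2+1$&7\\
4&3&$16$&$8+5+2$&15\\
\hline
5&2&$125/12$&$5+2+1+1$&9\\
5&3&$875/24$&$12+7+6+3+2+1$&31\\
5&4&$625/12$&$19+14+8+3$&44\\
\hline
6&2&$137/10$&$6+3+2+1+1$&13\\
6&3&$135/2$&$18+12+8+7+6+4+3+2+2+1$&63\\
6&4&$153$&$36+26+21+16+14+9+8+6+4+2$&142\\
6&5&$162$&$52+42+30+18+8$&150\\
\hline
\end{tabular}
\caption{Numbers of critical orbits of type $(1^n)$}\label{tab}
\end{table}

The rows with $s=2$ illustrate a general fact. For $\ell=d\ge3$ and $s=2$, Theorem~\ref{thm:three}(ii) gives $N_\lambda<\cl$ whatever the parts of $\lambda$ are. So $d+1$ cannot be replaced by $d+2$ in Theorem~\ref{thm:three}(iii).

\section{Conclusion and topics for future research}\label{sec:conc}

We have shown that, for admissible types, the bounds $\cl$ can be lowered by at most a fraction $(1-\gamma+o(1))/\log d$, and that this fraction is reached. Our lower bounds concern the number of complex orbits, and hence the size of a symmetric representation. They do not determine the best exponent of this size in the runtime, and they do not apply to decision problems.

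It would be interesting to know how many of the orbits can be real, since only real orbits matter in optimization. We also do not know the value of $\min_d\rho(d)$. The constants in Appendix~\ref{app:pack} are far too large to help with this question.

\appendix

\section{Proof of Proposition~\ref{prop:many}}\label{app:pack}

We first replace the random point in~\eqref{eq:prob} by independent amounts. We then pack complementary sizes together, a classical device in average-case bin packing~\cite{Kno}; see~\cite{CCGJ} for perfect packings of discrete uniform distributions. This gives the greedy rule a constant margin. Lastly, we close the gaps it leaves with pairs of small items kept in reserve.

Assume that $d$ is large, and put $R=\lceil\log^2d\rceil$ and $J=4^{70}R$.

\paragraph{Independent amounts.}
Let $q_i=t/(t+i)$ for $i\le r$ and $q_i=0$ for $r<i<d$, with $t\in(0,\infty]$ chosen so that $\sum_iq_i=s$. (If $s=r$, then $t=\infty$ and $q_i=1$ for $i\le r$.) We have $t\ge s/(1+\log d)$ and $r\ge s>\log^4d$. Therefore $q_i=1-o(1)$ for $i\le J$.

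Take independent Bernoulli variables $\xi_i$ of mean $q_i$ and standard exponential variables $E_0,E_1,\dots,E_{d-1}$. Put
\[
I=\{i\mid\xi_i=1\},\qquad a_i=\frac{\xi_iE_i}{i},\qquad b=\frac1d\Big(E_0+\sum_iia_i\Big).
\]
Conditionally on $|I|=s$, the pair $(I,a/b)$ has the distribution used in~\eqref{eq:prob}. If a sum of independent Bernoulli variables has an integer mean, then that mean is a mode~\cite{Dar}. Hence $\Pr(|I|=s)\ge1/d$. We will prove the following statement, without conditioning.

\begin{quote}
$(*)$ With probability $1-e^{-\Omega(\log^2d)}$, the amounts $a_i$ can be packed with total unused space at most $144J^2R/d$.
\end{quote}

If the unused space is at most $E_0$, then the bins have total mass at most $b$. Adding an empty bin then shows that $a/b\in P_d(I)$. As $E_0$ is independent of $I$, statement $(*)$ implies
\[
\varepsilon(d,r,s)\le d\,e^{-\Omega(\log^2d)}+144J^2R/d=O\big((\log d)^6/d\big).
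\]

\paragraph{Complementary sizes.}
For each $i<d/2$, pack a bin with contents $\{i,d-i\}$ and mass $\min(a_i,a_{d-i})$. If $d$ is even, pack the items of size $d/2$ two to a bin. No space is left unused. The remaining amounts are $a_i'=\max(a_i-a_{d-i},0)$, with volumes $Y_i=ia_i'$. For $i\ne d/2$ and $x\ge0$,
\begin{equation}\label{eq:law}
\Pr(Y_i>x)=q_ie^{-x}\,\mathbb E\big(e^{-ia_{d-i}}\big)=q_i'e^{-x},\qquad\text{where}\quad q_i'=q_i\Big(1-\frac id\,q_{d-i}\Big).
\end{equation}
The $Y_i$ with $i<d/2$ are independent, and so are those with $i>d/2$.

Let $h$ be the largest integer less than $d/2$, and put $S=q_1'+\dots+q_h'$. The sequence $q_1',\dots,q_h'$ is nonincreasing and satisfies $q_i'\ge q_i/2$. Hence $s/5\le S\le d/2$. Also, $q_i'=1-o(1)$ for $i\le J$.

We next bound the expected volume of the large sizes. Fix $i\le h$ and write $x=i/d$, $\alpha=q_i$, $\beta=q_{d-i}$. The definition of the $q_i$ gives
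\[
\beta(1-\alpha)\le\frac x{1-x}\,\alpha(1-\beta)\le2x\alpha(1-\beta).
\]
It follows that
\[
q_{d-i}'=\beta(1-\alpha)+x\alpha\beta\le2x\alpha(1-\beta/2)\le2x\,q_i'.
\]
By Chebyshev's sum inequality, $\sum_{i>d/2}q_i'\le(h+1)S/d\le0.51S$.

\paragraph{Concentration.}
A nonnegative variable $Y$ with $\Pr(Y>x)=qe^{-x}$ satisfies $\mathbb E(e^{\tau Y})\le\exp(q\tau/(1-\tau))$ for $\tau<1$. Consider a sum of independent variables of this kind, with mean at most $\mu$. By Chernoff's method, for fixed $\epsilon>0$ it is within $\epsilon\mu$ of its mean, except with probability $2e^{-\Omega(\mu)}$. We deduce that the following all hold with probability $1-e^{-\Omega(\log^2d)}$:
\begin{itemize}
\item[(a)] $0.99S\le\sum_{i<d/2}Y_i\le1.01S$ and $\sum_{i>d/2}Y_i\le0.55S$;
\item[(b)] $\sum_{i<j}Y_i\ge1.95\,jS/d$ for all integers $j$ with $R\le j\le d/2$;
\item[(c)] $\sum_{c/3\le i<c/2}\min(a_i',a_{c-i}')\ge1/7$ for all integers $c$ with $R\le c\le J$;
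\item[(d)] $Y_i\le R$ for all $i$.
\end{itemize}
For (a), take $\mu=S$. In (b), the mean is at least $(j-1)S/h\ge2(j-1)S/d$ by monotonicity, and it is also at least $(1-o(1))R$. In (c), the variables $c\min(a_i',a_{c-i}')$ are independent and of the above kind, with $q=q_i'q_{c-i}'=1-o(1)$. Their sum has mean $(1/6+o(1))c$. Property (d) follows from~\eqref{eq:law}. There are $O(d)$ events in all.

From now on we assume (a)--(d).

\paragraph{The greedy phase.}
Set aside one tenth of the amount of each size $i\le J$, and the whole amount of each size $i>d-J$. Call the other items \emph{available}, and let $v$ be their volume. Take empty bins of total mass $b'=v/d$. By (a),
\[
b'\le1.56\,S/d<1.
\]
Let $v_j$ be the available volume of the sizes less than $j$. By (b),
\begin{equation}\label{eq:margin}
v_j\ge1.755\,jS/d\ge\tfrac98\,jb'\qquad(R\le j\le d/2).
\end{equation}

Divide the bins into $70$ groups of equal mass, indexed by $\kappa=0,\dots,69$. In group $\kappa$, lower the capacity from $d$ to $d-R_\kappa$, where $R_\kappa=4^\kappa R$. Apply the greedy rule to the available items, with these capacities. The total capacity is now less than $v$, so some size is blocked. We make three observations.

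First, no size $j>d/2$ is blocked. Such a size fits in any empty bin, since $j\le d-J$. If it were blocked, every bin would contain an item larger than $d/2$, and these items would have volume more than $v/2$. But by (a) their volume is at most $0.55S$, while the smaller sizes have available volume at least $0.89S$.

Second, every blocked size $j$ is at most $8J$. We may assume $R\le j\le d/2$. Just after $j$ is treated, the unused space measured against the full capacity $d$ is at most $(j+J)b'$. It also equals $v$ minus the packed volume, so it is at least $v_j$. By~\eqref{eq:margin}, $j\le8J$.

Third, the smallest blocked size $j$ is less than $R$. Indeed, all available items of smaller size were packed afterwards, in a total free space of at most $jb'$. So $v_j\le jb'$, which contradicts~\eqref{eq:margin} if $j\ge R$.

\paragraph{Closing the bins.}
Restore the capacities to $d$. By the third observation, each bin of group $\kappa$ has a gap $c$ with $R_\kappa\le c<R_\kappa+R\le2R_\kappa\le J$. The pairs $\{i,c-i\}$ in (c) have their sizes in $[R_\kappa/3,4R_\kappa/3)$. These intervals are disjoint for distinct $\kappa$, so we can treat each group separately.

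In a given group, let $\beta_c$ be the mass of the bins with gap $c$, so that $\sum_c\beta_c\le1/70$. Allot to these bins the amount $7\beta_ca_i'$ of each size $i$ in the interval. In total this uses at most $a_i'/10$, which was set aside. By (c), the allotment contains pairs of sum $c$ with total mass at least $\beta_c$. We can therefore fill every bin exactly.

\paragraph{The remaining items.}
The items not yet packed have sizes at most $8J$ or greater than $d-J$. By (d), their volume is at most $9JR$. Pack each such size $i$ on its own in new bins, with $\lfloor d/i\rfloor$ items to a bin. These bins are at least half full, so their mass is at most $18JR/d$. Each has free space less than $8J$. The total unused space is thus at most $144J^2R/d$, which proves $(*)$. \qed

\section{Proof of Theorem~\ref{thm:three}(iii)}

We regard the multiplicities $m=(m_1,\dots,m_\ell)$ in $\pi_k=\sum_jm_jz_j^k$ as complex parameters.

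\begin{lemma}\label{lem:transverse}
For $m$ outside a hypersurface of $\C^\ell$, the following holds at every $z\ne0$. The gradients $\nabla\pi_k(z)$, for those $k\in[d]$ with $\pi_k(z)=0$, are linearly independent.
\end{lemma}

\begin{proof}
Suppose that this fails for a Zariski dense set of $m$. Then there are nonempty sets $K\subset[d]$ and $Z\subset[\ell]$, and an analytic map $m\mapsto z(m)$ on an open subset of $(\C^*)^\ell$, with the following property. The point $z(m)$ has support $Z$, and the forms $\pi_k$, $k\in K$, vanish there with dependent gradients.

For $k\in K$ and $i\in Z$, differentiating $\pi_k(z(m))=0$ with respect to $m_i$ gives
\[
z_i^k+k\sum_{j\in Z}\Big(\frac{m_j}{z_j}\frac{\partial z_j}{\partial m_i}\Big)z_j^k=0.
\]
The vectors $(z_j^k)_{j\in Z}$ are thus eigenvectors of a single matrix, for the distinct eigenvalues $-1/k$. They are therefore independent, and so are the vectors $(km_jz_j^{k-1})_{j\in Z}$. This is a contradiction.
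\end{proof}

Let $m$ be as in the lemma, let $\ell+s\le d+1$, and let $F\in A_{d,d}^{s+1}$ be generic. Since $Q_{y_k}=kT^{k-1}$, the systems~\eqref{eq:divided} form a full space on all of $\C^\ell$. By Lemma~\ref{lem:family}, the zeros in $\C^\ell\times\PP^s$ are simple and have $z\in\mathcal O$. There are $w_\lambda N_\lambda$ of them, and the B\'ezout number is $w_\lambda\cl$. So it suffices to exclude zeros at infinity in $\PP^\ell\times\PP^s$.

Let $G_i$ be the part of $F_i$ of weighted degree $d$. A zero at infinity gives a pair $(z,u)\in\PP^{\ell-1}\times\PP^s$ such that, with $G=\sum_iu_iG_i$,
\[
G_1(\pi(z))=\dots=G_s(\pi(z))=0,\qquad\nabla(G\circ\pi)(z)=0.
\]
If some monomial of weighted degree $d$ is nonzero at $\pi(z)$, this is ruled out by Bertini's theorem and Euler's relation, as in the proof of Proposition~\ref{prop:decouple}.

Otherwise, let $K$ be the set of those $k\in\{0,\dots,d\}$ for which some monomial of weighted degree $k$ is nonzero at $\pi(z)$. Then $0\in K$ and $d\notin K$. The $d+1-|K|$ forms $\pi_k$ with $k\in[d]\setminus K$ vanish at $z$. By Lemma~\ref{lem:transverse}, the pairs $(z,u)$ with a given $K$ form a set of dimension at most
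\[
(\ell-1)-(d+1-|K|)+s<|K|.
\]

The derivative $\partial G/\partial y_{d-k}$ has weighted degree $k$, so it vanishes at $\pi(z)$ for $k\notin K$. Hence
\[
\sum_{k\in K}\frac{\partial G}{\partial y_{d-k}}(\pi(z))\,\nabla\pi_{d-k}(z)=0.
\]
For $k\in K$ we have $\pi_{d-k}(z)=0$, because $d\notin K$. By Lemma~\ref{lem:transverse}, all $|K|$ coefficients in this sum vanish.

These are independent linear conditions on $G$. Indeed, if $y^a$ has weighted degree $k$ and is nonzero at $\pi(z)$, then the only partial derivative of $y_{d-k}y^a$ that is nonzero there is the one with respect to $y_{d-k}$. Each pair $(z,u)$ thus imposes $|K|$ independent conditions on $F$, while the pairs vary in dimension less than $|K|$. There are finitely many sets $K$, so a generic $F$ has no zero at infinity. \qed

\end{document}
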